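# Classification by mean-field Langevin dynamics: a short proof without localization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suzuki, Wu, Oko and Nitanda (2023) proved two classification guarantees for two-layer networks trained by *mean-field Langevin dynamics* (MFLD) on $n$ samples with regularization $\lambda$. The test error is $O(1/(n\lambda))$, and it is exactly zero except with probability $\exp(-\Omega(n\lambda^2))$. Their proof combines local Rademacher complexities, concentration of suprema and a two-parameter peeling argument. We give a self-contained proof that needs none of the three. A convexity inequality for two numbers, used twice, compares the generalization gap with the square of a simple random walk, and Markov's inequality finishes the argument. Both theorems follow with better constants and no $\log\log n$ term. We also shorten the application to $k$-sparse parity, where a single shifted Gaussian yields error $O(k^2d/n)$.

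## 1 Introduction

**Mean-field Langevin dynamics.** Noisy gradient descent on a wide two-layer network minimizes an entropy-regularized convex functional of the distribution of neurons (Hu et al., 2019; Nitanda et al., 2022; Chizat, 2022). Suzuki et al. (2023) showed that its approximate minimizers classify well whenever the population minimizer has a margin. Their Theorem 1 gives perfect classification (Type I), and their Theorem 2 gives a fast polynomial rate (Type II).

Both results must bound the generalization gap at a data-dependent measure in terms of its divergence from the population minimizer. The usual method is localization: divide the measures into shells, bound the complexity of each shell, apply a concentration theorem to each, and take a union bound. This paper answers the following question in the affirmative.

*Can the two guarantees be proved at full strength by one elementary estimate over all measures at once?*

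**Learning sparse parity functions.** The main application is the $k$-sparse parity in dimension $d$, where the sample complexity is linear in $d$ for every fixed $k$. To verify the margin, Suzuki et al. (2023) build a perfect classifier from $2(k+1)$ Gaussian components. We show that a network which is merely correlated with the parity is enough.

### 1.1 Our Contributions

- We prove both main theorems of Suzuki et al. (2023), for all their losses, confidence levels and optimization errors, with smaller constants (Table 1). The probabilistic part has two steps: replace one sample by a random sign, and remove one sign. The argument consists of the elementary facts in Section 3 and the proofs in Appendices B and C. It invokes no theorem of empirical process theory.

- We verify the margin for sparse parity with one Gaussian and output scale $\sqrt k$, in place of $2(k+1)$ Gaussians and scale $k$. This also improves the dependence on $k$.

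| Authors | localization | source of the tail bound | factor in the Type II bound |
|---|---|---|---|
| Sridharan et al. (2008), adapted | local complexities, peeling | concentration of suprema | $O(1+t)$ |
| Suzuki et al. (2023) | local complexities, a priori radius, peeling in KL and $L^\infty$ | concentration of suprema | $16(4+t+\log\log_2(\cdot))$ |
| This paper | none | Markov's inequality | $4(t+\log 2)$ |

Table 1: Proofs of the fast rate. The last column is the coefficient of $\psi(c_0)\bar R^2/(n\lambda)$ at confidence $1-e^{-t}$, in the notation of Sections 2 and 3.

### 1.2 Additional Related Works

The closest general result is due to Sridharan et al. (2008), who treat linear prediction with a strongly convex regularizer by local Rademacher complexities (Bartlett et al., 2005). Relative entropy is strongly convex in total variation, so their analysis already gives the rate without $\log\log n$, up to constants. Our contribution is therefore the proof rather than the rate. The convexity device of van de Geer (2008) can reduce the shells to one ball, but a complexity estimate and a concentration theorem are still needed on that ball. Stability arguments also give fast rates, but the bound of Klochkov and Zhivotovskiy (2021) loses a factor $\log n$ and involves the square root of the optimization error. Aminian et al. (2023) bound the first two moments of the generalization error. Later statistical work on MFLD covers anisotropic parities (Nitanda et al., 2024) and index models (Mousavi-Hosseini et al., 2024; Shang et al., 2026).

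Our ingredients have the following origins. Keeping a negative term inside the supremum is the offset method of Liang et al. (2015), for which Kanade et al. (2022) obtained tail bounds through an exponential Efron–Stein inequality. Lemma 2 is a one-sample form of classical symmetrization and contraction (Ledoux and Talagrand, 1991), which we prove together. Lemma 3 carries the hyperbolic cosine argument of Pinelis (1994) from smooth norms to the log-partition function, whose smoothness underlies the bounds in expectation of Kakade et al. (2008). The passage from excess objective to classification error, and the use of sign symmetry for parity, follow Suzuki et al. (2023).

## 2 Problem Setting

The training data $(z_i,y_i)_{i=1}^n$ are independent copies of $(Z,Y)\in\mathbb R^d\times\{\pm1\}$.

**Example 1** ($k$-sparse parity). *$Z$ is uniform on $\{\pm1/\sqrt d\}^d$ and $Y=\chi(Z)$, where $\chi$ is the sign of the product of the first $k$ coordinates.*

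**Mean-field two-layer network.** For $x=(x_1,x_2,x_3)\in\mathbb R^{d+1+1}$ and a probability measure $\mu$ on this space, let

$$h_x(z)=\frac{\bar R}{3}\big[\tanh(z^\top x_1+x_2)+2\tanh(x_3)\big],\qquad f_\mu(z)=\int h_x(z)\,\mu(\mathrm dx).$$

The proofs of Theorems 1 and 2 use only $|h_x(z)|\le\bar R$. Given a loss $\ell$, the empirical and population risks are

$$L(\mu)=\frac1n\sum_{i=1}^n\ell(y_if_\mu(z_i)),\qquad \bar L(\mu)=\mathbb E[\ell(Yf_\mu(Z))].$$

Fix $\lambda,\lambda_1>0$, put $\nu=\mathcal N(0,I/(2\lambda_1))$, and write $\mathrm{KL}(\mu\|\nu)=\int\log(\mathrm d\mu/\mathrm d\nu)\,\mathrm d\mu$. The regularized objectives are

$$\mathcal L(\mu)=L(\mu)+\lambda\mathrm{KL}(\mu\|\nu),\qquad \bar{\mathcal L}(\mu)=\bar L(\mu)+\lambda\mathrm{KL}(\mu\|\nu).$$

Let $\mu^*$ minimize $\bar{\mathcal L}$. It exists because $\bar L$ is weakly continuous and $\mathrm{KL}(\cdot\|\nu)$ has weakly compact sublevel sets.

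**Mean-field Langevin dynamics.** MFLD is the Wasserstein gradient flow of $\mathcal L$. The estimator $\mu^{(K)}$ of Suzuki et al. (2023) is defined by running it, at a final regularization level $\lambda=\lambda^{(K)}$, until

$$\mathcal L(\hat\mu)\le\inf_\mu\mathcal L(\mu)+\epsilon^*. \tag{1}$$

We call any $\hat\mu$ satisfying (1) an *$\epsilon^*$-minimizer*. Our bounds hold for all of them simultaneously, and so cover $\mu^{(K)}$.

## 3 Main Assumptions and Theoretical Tools

**Conditions on the loss and the model.**

**Assumption 1.** *The loss $\ell:\mathbb R\to\mathbb R_{\ge0}$ is convex and differentiable, with $-1\le\ell'\le0$ and $\ell'(0)<0$. Moreover, $\psi(u)^{-1}:=\ell(0)-\ell(u)+u\ell'(u)>0$ for $u>0$.*

**Assumption 2.** *For some $c_0>0$, we have $Yf_{\mu^*}(Z)\ge c_0$ almost surely.*

Both follow from the hypotheses of the original theorems, which require this margin for every $\lambda$ below a threshold and take $\lambda^{(K)}$ below it. Our $\mu^*$ is the expected risk minimizer denoted $\mu_{[\lambda]}$ there. (Its definition is printed with $L$, but its name and its use in the proofs refer to $\bar L$.)

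**The log-partition function.** Fix a probability measure $\pi$. For a bounded measurable function $S$, let $\pi_S\propto e^S\pi$ and

$$\Lambda(S)=\log\int e^S\,\mathrm d\pi-\int S\,\mathrm d\pi .$$

Jensen's inequality gives $\Lambda\ge0$. Substituting the density of $\pi_S$ gives the Gibbs variational identity (Donsker and Varadhan, 1983),

$$\int S\,\mathrm d(\mu-\pi)-\mathrm{KL}(\mu\|\pi)=\Lambda(S)-\mathrm{KL}(\mu\|\pi_S). \tag{2}$$

Thus $\Lambda(S)$ is the supremum of the left side over $\mu$. Differentiating twice gives, for bounded $u$,

$$\frac{\mathrm d^2}{\mathrm d\tau^2}\Lambda(S+\tau u)=\mathrm{Var}_{\pi_{S+\tau u}}(u)\le\|u\|_\infty^2. \tag{3}$$

In particular, $\Lambda(\tau u)\le\tau^2\|u\|_\infty^2/2$. Taking $S(x)=\tau h_x(z)$ in (2) and optimizing over $\tau$ yields Pinsker's inequality in the form

$$\|f_\mu-f_\pi\|_\infty^2\le2\bar R^2\,\mathrm{KL}(\mu\|\pi). \tag{4}$$

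**A two-point inequality.** Let $\Phi:\mathbb R\to\mathbb R$ be convex and nondecreasing. If $\max(p_+,p_-)\le\max(q_+,q_-)$ and $p_++p_-\le q_++q_-$, then

$$\Phi(p_+)+\Phi(p_-)\le\Phi(q_+)+\Phi(q_-). \tag{5}$$

To see this, move $p_+$ and $p_-$ apart, keeping their sum fixed, until the larger equals $\max(q_+,q_-)$. Then raise the smaller to $\min(q_+,q_-)$. Neither move decreases the left side. This is the simplest case of weak majorization (Marshall et al., 2011).

**The excess objective.** Define

$$B(u,v)=\ell(u)-\ell(v)-\ell'(v)(u-v)\ge0,\qquad D(\mu)=\mathbb E\big[B(Yf_\mu(Z),Yf_{\mu^*}(Z))\big].$$

The next lemma restates the known optimality condition for $\mu^*$ (Hu et al., 2019; Nitanda et al., 2022). Appendix B includes its proof.

**Lemma 1.** *Under Assumption 1, every $\mu$ satisfies*

$$\bar{\mathcal L}(\mu)-\bar{\mathcal L}(\mu^*)=D(\mu)+\lambda\mathrm{KL}(\mu\|\mu^*).$$

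*In particular, $\mu^*$ is the only minimizer.*

**Example: $k$-sparse parity estimation.** Appendix A verifies the margin in Example 1.

**Proposition 1.** *Under Assumption 1, there are $c_0,c_1>0$, depending only on $\ell$ and $\lambda_1$, such that Example 1 satisfies Assumption 2 whenever $\bar R\ge\sqrt k$ and $\lambda\le c_1/(kd)$.*

## 4 Main Result: Random Walk Comparison and Classification Error Bound

### 4.1 Random Walk Comparison

The two lemmas below both follow from (5), and are proved in Appendix B. Throughout, $\sigma,\sigma_1,\sigma_2,\dots$ are uniform random signs, independent of each other and of everything else.

**Lemma 2** (Replacing a sample by a sign). *Let $A(\mu)$ be a real function of an index $\mu$, bounded above. Let $\phi_\mu(\xi)$ and $g_\mu(\xi)$ be uniformly bounded functions of a random variable $\xi$ such that, pointwise and for all $\mu,\mu'$,*

$$|\phi_\mu|\le|g_\mu|,\qquad|\phi_\mu-\phi_{\mu'}|\le|g_\mu-g_{\mu'}|.$$

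*Then, for convex nondecreasing $\Phi$, and provided the suprema are measurable,*

$$\mathbb E\,\Phi\Big(\sup_\mu\{A(\mu)+\mathbb E\phi_\mu-\phi_\mu(\xi)\}\Big)\le\mathbb E\,\Phi\Big(\sup_\mu\{A(\mu)+2\sigma g_\mu(\xi)\}\Big).$$

We apply it to $\Phi_s(w)=\cosh\big(s\sqrt{2\max(w,0)}\big)$ with $s>0$. This function is convex and nondecreasing, being a power series in $\max(w,0)$ with nonnegative coefficients.

**Lemma 3** (Removing a sign). *If $S$ is bounded and $\|u\|_\infty\le a$, then*

$$\mathbb E\,\Phi_s(\Lambda(S+\sigma u))\le\cosh(sa)\,\Phi_s(\Lambda(S)).$$

Applying Lemma 2 to each sample makes the generalization gap linear in $\mu$. Its KL-penalized supremum is then exactly a value of $\Lambda$, by (2). Applying Lemma 3 to each sign leaves $\cosh(sa)^n$, the moment generating function of a simple random walk with step $a$. Appendix C carries this out and obtains the following bound.

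**Proposition 2.** *Let $\ell$ be $1$-Lipschitz. Fix $\gamma,t>0$ and a probability measure $\pi$ that does not depend on the data. With probability at least $1-2e^{-t}$, every $\mu$ satisfies*

$$(\bar L-L)(\mu)-(\bar L-L)(\pi)<\gamma\,\mathrm{KL}(\mu\|\pi)+\frac{4\bar R^2t}{n\gamma}.$$

### 4.2 Generalization Error Analysis

Take $\pi=\mu^*$. Adding $\mathcal L(\hat\mu)-\mathcal L(\mu^*)\le\epsilon^*$ to Proposition 2 turns its left side into $\bar{\mathcal L}(\hat\mu)-\bar{\mathcal L}(\mu^*)$, which is finite. By Lemma 1, with probability at least $1-2e^{-t}$, every $\epsilon^*$-minimizer satisfies

$$D(\hat\mu)+(\lambda-\gamma)\,\mathrm{KL}(\hat\mu\|\mu^*)<\epsilon^*+\frac{4\bar R^2t}{n\gamma}. \tag{6}$$

The two theorems are the cases $\gamma=\lambda/2$ and $\gamma=\lambda$; see Appendices C.1 and C.2.

#### 4.2.1 Type I: Perfect Classification

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that $Q_0:=c_0^2-4\bar R^2\epsilon^*/\lambda>0$. With probability at least*

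$$1-2\exp\Big(-\frac{n\lambda^2}{32\bar R^4}Q_0\Big),$$

*every $\epsilon^*$-minimizer satisfies $P(Yf_{\hat\mu}(Z)>0)=1$.*

#### 4.2.2 Type II: Polynomial Rate

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $t>0$. With probability at least $1-e^{-t}$, every $\epsilon^*$-minimizer satisfies*

$$P(Yf_{\hat\mu}(Z)\le0)\le\psi(c_0)\Big[\frac{4\bar R^2}{n\lambda}(t+\log2)+\epsilon^*\Big].$$

Substituting Proposition 1 into the two theorems gives the parity guarantee.

**Corollary 1** ($k$-sparse parity). *In Example 1, under Assumption 1, take $\bar R=\sqrt k$, $\lambda=c_1/(kd)$ and $\epsilon^*\le\bar R^2/(n\lambda)$. With probability at least $1-\delta$,*

$$P(Yf_{\hat\mu}(Z)\le0)\le C\,\frac{k^2d}{n}\log\frac2\delta .$$

*The error is zero with probability at least $1-3\exp(-cn/(k^4d^2))$. The constants $c,C>0$ depend only on $\ell$ and $\lambda_1$.*

**Comparison with prior results.** To state the original bounds, put $M_0=(\epsilon^*+2(\bar R+1))/\lambda$, $J=\log\log_2(8n^2M_0\bar R)$ and

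$$E_t=\frac{8\bar R^2}{n\lambda}(4+t+J)+\frac1n\Big(4\bar R+\frac{\lambda}{32\bar R^2n}\Big)+\epsilon^*.$$

The term $J$ is the cost of a union bound, and we read it as nonnegative. This is automatic when $\lambda\le8n^2\bar R(\bar R+1)$.

Theorem 2 of Suzuki et al. (2023) bounds the error by $2\psi(c_0)E_t$, which is at least twice our bound. Their Theorem 1 assumes $Q:=c_0^2-4\bar R^2E_0/\lambda>0$ and has failure probability $\exp(-n\lambda^2Q/(32\bar R^4))$. Since $Q_0\ge Q+128\bar R^4/(n\lambda^2)$, our hypothesis is weaker, and our failure probability is at most $2e^{-4}$ times theirs. Both original theorems therefore follow, constants included.

For parity, they take $\bar R=k$ and $\lambda\asymp1/(kd\log^2k)$, a scaling that Proposition 1 also covers. Their corollary displays the rate $k^2\log^2(k)\,d/n$, although substitution into their Theorem 2 gives $k^3\log^2(k)\,d/n$. With $\bar R=\sqrt k$, Corollary 1 improves on both. It also lowers the sample size for perfect classification from order $k^6\log^4(k)\,d^2$ to order $k^4d^2$. (In their displayed failure probability, the factor $k^6\log^4k$ belongs in the denominator of the exponent, as substitution into their Theorem 1 shows.)

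## 5 Conclusion and Discussion

The classification guarantees for MFLD do not require localization. When the KL penalty stays inside the supremum, the linearized supremum has a closed form, and a bound on its second derivative controls the whole tail.

Like the two original theorems, our results concern measures that satisfy (1). We do not revisit the separate estimates in Suzuki et al. (2023) of the time and the number of particles needed to compute such a solution. Those estimates are exponential in $d$ for parity.

## References

G. Aminian, S. N. Cohen, and Ł. Szpruch. Mean-field analysis of generalization errors. arXiv:2306.11623, 2023.

P. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 33(4), 2005.

L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. *Transactions on Machine Learning Research*, 2022.

M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time. IV. *Communications on Pure and Applied Mathematics*, 36(2), 1983.

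I. S. Gradshteyn and I. M. Ryzhik. *Table of Integrals, Series, and Products*. Academic Press, 7th edition, 2007.

K. Hu, Z. Ren, D. Šiška, and Ł. Szpruch. Mean-field Langevin dynamics and energy landscape of neural networks. arXiv:1905.07769, 2019.

S. M. Kakade, K. Sridharan, and A. Tewari. On the complexity of linear prediction: risk bounds, margin bounds, and regularization. In *NIPS*, 2008.

V. Kanade, P. Rebeschini, and T. Vaškevičius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461, 2022.

Y. Klochkov and N. Zhivotovskiy. Stability and deviation optimal risk bounds with convergence rate $O(1/n)$. In *NeurIPS*, 2021.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. In *COLT*, 2015.

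A. W. Marshall, I. Olkin, and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, 2nd edition, 2011.

A. Mousavi-Hosseini, D. Wu, and M. A. Erdogdu. Learning multi-index models with neural networks via mean-field Langevin dynamics. arXiv:2408.07254, 2024.

A. Nitanda, K. Oko, T. Suzuki, and D. Wu. Improved statistical and computational complexity of the mean-field Langevin dynamics under structured data. In *ICLR*, 2024.

A. Nitanda, D. Wu, and T. Suzuki. Convex analysis of the mean field Langevin dynamics. In *AISTATS*, 2022.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4), 1994.

Z. Shang, T. Wakayama, G. Lecué, and T. Suzuki. The geometry of statistical feature learning in mean-field Langevin dynamics. arXiv:2606.31429, 2026.

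K. Sridharan, S. Shalev-Shwartz, and N. Srebro. Fast rates for regularized objectives. In *NIPS*, 2008.

T. Suzuki, D. Wu, K. Oko, and A. Nitanda. Feature learning via mean-field Langevin dynamics: classifying sparse parities and beyond. In *NeurIPS*, 2023.

S. van de Geer. High-dimensional generalized linear models and the lasso. *Annals of Statistics*, 36(2), 2008.

## A Proof of Proposition 1

This appendix is needed only for Corollary 1.

**The margin is constant.** For $\theta\in\{\pm1\}^d$, let $T_\theta x=\chi(\theta)(\theta\odot x_1,x_2,x_3)$, where $\odot$ is the coordinatewise product. This map preserves $\nu$. Since $\tanh$ is odd,

$$\chi(z)\,h_{T_\theta x}(z)=\chi(\theta\odot z)\,h_x(\theta\odot z).$$

As $\theta\odot Z$ has the law of $Z$, pushing forward by $T_\theta$ preserves $\bar{\mathcal L}$. It therefore fixes the unique minimizer $\mu^*$. Integrating the display against $\mu^*$ shows that $\chi(z)f_{\mu^*}(z)$ takes a single value $m$ on the cube.

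**One Gaussian is correlated with the parity.** The following is a smooth analogue of the fact that majority has top Fourier coefficient of order $k^{-1/2}$ (O'Donnell, 2014). Choose $b\in\{0,1\}$ so that $q=k+b$ is odd. Let $\mu_0$ be $\nu$ shifted by $\sqrt d$ in each of the first $k$ coordinates of $x_1$, and by $b$ in $x_2$. Then $\mathrm{KL}(\mu_0\|\nu)=\lambda_1(kd+b)\le2\lambda_1kd$, and

$$\mathbb E[Yf_{\mu_0}(Z)]=\frac{\bar R}{3}\,\mathbb E\big[\sigma_1\cdots\sigma_k\tanh(\sigma_1+\dots+\sigma_k+b+N)\big],$$

where $N\sim\mathcal N(0,1/\lambda_1)$ is independent of the signs.

We use $\mathbb E[\sigma e^{i\omega\sigma}]=i\sin\omega$ and the formula

$$\tanh u=\int_0^\infty\frac{\sin(\omega u)}{\sinh(\pi\omega/2)}\,\mathrm d\omega$$

(Gradshteyn and Ryzhik, 2007, 3.981.1). Fubini's theorem applies because $|\sin(\omega u)|\le\omega|u|$, and gives

$$\mathbb E[Yf_{\mu_0}(Z)]=\pm\frac{\bar R}{3}\int_0^\infty w(\omega)\sin^q\omega\,\mathrm d\omega,\qquad w(\omega)=\frac{e^{-\omega^2/(2\lambda_1)}}{\sinh(\pi\omega/2)}.$$

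The weight $w$ is decreasing and satisfies $w(\omega+\pi)\le w(\omega)/2$. Each negative arch of the integrand thus cancels at most half of the positive arch before it. Using $\cos^qu\ge1-qu^2/2$ on $[0,1]$ and $q\le2k$, the integral is at least

$$\frac{w(\pi/2)}2\int_0^{\pi/2}\cos^qu\,\mathrm du\ \ge\ \frac{w(\pi/2)}2\int_0^{1/\sqrt q}\Big(1-\frac{qu^2}2\Big)\mathrm du\ \ge\ \frac{w(\pi/2)}{4\sqrt k}.$$

Reflecting $\mu_0$ through the origin negates $f_{\mu_0}$ and preserves $\mathrm{KL}(\mu_0\|\nu)$. Since $\bar R\ge\sqrt k$, we may therefore assume that $\mathbb E[Yf_{\mu_0}(Z)]\ge\kappa:=w(\pi/2)/12$.

**Correlation forces a margin.** Lemma 1 gives $\bar{\mathcal L}(\mu_0)-\bar{\mathcal L}(\mu^*)\ge D(\mu_0)$. Expanding $D$, and using $\ell'\le0$ and $\mathrm{KL}(\mu^*\|\nu)\ge0$, we get

$$|\ell'(m)|\,(\kappa-m)\le\lambda\,\mathrm{KL}(\mu_0\|\nu)\le2\lambda\lambda_1kd.$$

By continuity of $\ell'$, we can choose $c_0\in(0,\kappa/2]$ with $\ell'(c_0)<0$. Set $c_1=c_0|\ell'(c_0)|/(2\lambda_1)$. If $m<c_0$, the left side exceeds $c_0|\ell'(c_0)|$, which contradicts $\lambda\le c_1/(kd)$. Hence $m\ge c_0$. $\square$

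## B Proofs of auxiliary lemmas

### B.1 Proof of Lemma 1

Let $G(x)=\mathbb E[\ell'(Yf_{\mu^*}(Z))\,Yh_x(Z)]$ and $p\propto e^{-G/\lambda}\nu$. By the definition of $D$, we have $\bar L(\mu)=D(\mu)+\int G\,\mathrm d\mu+\text{const}$. Hence (2), with $\pi=\nu$ and $S=-G/\lambda$, gives

$$\bar{\mathcal L}(\mu)=D(\mu)+\lambda\mathrm{KL}(\mu\|p)+\text{const}.$$

Since $D(\mu^*)=0$, it remains to show that $p=\mu^*$. For $\mu_\tau=(1-\tau)\mu^*+\tau p$, minimality of $\mu^*$ and convexity of KL give

$$0\le\bar{\mathcal L}(\mu_\tau)-\bar{\mathcal L}(\mu^*)\le D(\mu_\tau)-\tau\lambda\,\mathrm{KL}(\mu^*\|p).$$

The loss is differentiable and Lipschitz, so $D(\mu_\tau)=o(\tau)$ as $\tau\downarrow0$ by dominated convergence. Thus $\mathrm{KL}(\mu^*\|p)=0$. $\square$

### B.2 Proof of Lemma 2

Put

$$p_\pm=\sup_\mu\{A(\mu)\pm2\phi_\mu(\xi)\},\qquad q_\pm=\sup_\mu\{A(\mu)\pm2g_\mu(\xi)\}.$$

The supremum on the left side of the lemma is at most $\frac12\mathbb Ep_++\frac12p_-$. By Jensen's inequality, the left side is therefore at most $\frac12\mathbb E[\Phi(p_+)+\Phi(p_-)]$. The right side equals $\frac12\mathbb E[\Phi(q_+)+\Phi(q_-)]$. Now (5) applies for each value of $\xi$, because

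$$\max(p_+,p_-)=\sup_\mu\{A(\mu)+2|\phi_\mu|\}\le\sup_\mu\{A(\mu)+2|g_\mu|\}=\max(q_+,q_-)$$

and

$$p_++p_-\le\sup_{\mu,\mu'}\{A(\mu)+A(\mu')+2|g_\mu-g_{\mu'}|\}=q_++q_-.$$

The last equality holds because $\mu$ and $\mu'$ can be exchanged. $\square$

### B.3 Proof of Lemma 3

Let $r=\sqrt{2\Lambda(S)}$, and let $b$ be the derivative of $\tau\mapsto\Lambda(S+\tau u)$ at $0$. By (3),

$$0\le2\Lambda(S+\tau u)\le r^2+2b\tau+a^2\tau^2\qquad\text{for all }\tau\in\mathbb R.$$

The quadratic is nonnegative, so $|b|\le ra$. The two numbers $p_\pm=\Lambda(S\pm u)$ thus have maximum at most $(r+a)^2/2$ and sum at most $r^2+a^2$. Applying (5) with $q_\pm=(r\pm a)^2/2$ gives

$$\mathbb E\,\Phi_s(\Lambda(S+\sigma u))\le\frac{\cosh(sr+sa)+\cosh(sr-sa)}2=\cosh(sa)\cosh(sr).\qquad\square$$

## C Proofs of Theorems 1 and 2

We first prove Proposition 2, from which (6) was derived.

*Proof of Proposition 2.* For $\xi=(z,y)$, define

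$$\phi_\mu(\xi)=\frac{\ell(yf_\mu(z))-\ell(yf_\pi(z))}{n\gamma},\qquad g_\mu(\xi)=\frac{f_\mu(z)-f_\pi(z)}{n\gamma}.$$

These satisfy the hypotheses of Lemma 2, since $\ell$ is $1$-Lipschitz. With $\xi_i=(z_i,y_i)$, let

$$W=\sup_\mu\Big\{\sum_{i=1}^n\big(\mathbb E\phi_\mu-\phi_\mu(\xi_i)\big)-\mathrm{KL}(\mu\|\pi)\Big\},\qquad a=\frac{2\bar R}{n\gamma}.$$

It suffices to show that $P(W\ge na^2t)\le2e^{-t}$.

All suprema here run over measures with $\mathrm{KL}(\mu\|\pi)<\infty$. They are measurable, because each maximized expression is continuous in the pair $(\mathrm d\mu/\mathrm d\pi,\mathrm{KL}(\mu\|\pi))$, which lies in the separable space $L^1(\pi)\times\mathbb R$.

Apply Lemma 2 to $\xi_1,\dots,\xi_n$ in turn, each time conditioning on the other variables and collecting the other terms in $A$. Writing $u_i(x)=2h_x(z_i)/(n\gamma)$, we obtain

$$\mathbb E\,\Phi_s(W)\le\mathbb E\,\Phi_s\Big(\sup_\mu\Big\{\sum_{i=1}^n2\sigma_ig_\mu(\xi_i)-\mathrm{KL}(\mu\|\pi)\Big\}\Big)=\mathbb E\,\Phi_s\Big(\Lambda\Big(\sum_{i=1}^n\sigma_iu_i\Big)\Big)\le\cosh(sa)^n.$$

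The equality is (2). The last step applies Lemma 3 to each sign, conditionally on the data, using $\|u_i\|_\infty\le a$ and $\Lambda(0)=0$.

Choose $sa=\sqrt{2t/n}$. Markov's inequality and the bounds $e^v/2\le\cosh v\le e^{v^2/2}$ give

$$P(W\ge na^2t)\le\frac{\cosh(\sqrt{2t/n})^n}{\cosh(2t)}\le2e^{-t}.\qquad\square$$

### C.1 Proof of Theorem 1

Take $\gamma=\lambda/2$ and $t=n\lambda^2Q_0/(32\bar R^4)$ in (6). Since $D\ge0$, inequality (4) gives

$$\|f_{\hat\mu}-f_{\mu^*}\|_\infty^2\le2\bar R^2\,\mathrm{KL}(\hat\mu\|\mu^*)<\frac{4\bar R^2\epsilon^*}{\lambda}+\frac{32\bar R^4t}{n\lambda^2}=c_0^2.$$

By Assumption 2, $Yf_{\hat\mu}(Z)>0$ almost surely. $\square$

### C.2 Proof of Theorem 2

For $u\le v$, we have $B(u,v)=\int_u^v(\ell'(v)-\ell'(r))\,\mathrm dr$. Since $\ell'$ is nondecreasing, it follows that $B(u,v)\ge B(0,c_0)=1/\psi(c_0)$ whenever $u\le0$ and $v\ge c_0$. Assumption 2 therefore gives

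$$P(Yf_{\hat\mu}(Z)\le0)\le\psi(c_0)\,D(\hat\mu).$$

Now apply (6) with $\gamma=\lambda$ and with $t+\log2$ in place of $t$. $\square$
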